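# On the Consistent Estimation of the Conditional Mode: A Sharp First Moment Condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** The mode of a density can be estimated consistently whenever the density is uniformly continuous and has a unique maximizer. This study determines what must be added when the same is assumed of almost every conditional density $f(\cdot|x)$. Let $H(x)=\max_y f(y|x)$ and fix the distribution $\nu$ of $H(X)$. For i.i.d. data, an estimator of the conditional mode that is consistent for all such laws exists if and only if $\nu$ has a finite mean. If the mean is finite, then under standard kernel and bandwidth conditions the Nadaraya Watson mode estimator is strongly consistent at almost every point, for every design on $\mathbb R^d$. So is its reweighted version when the design has a density. If $\nu$ is carried by $[1,\infty)$ and has infinite mean, even two constant mode functions cannot be told apart consistently. The same moment condition, imposed on the density given the past, is sharp for time-average forecasting of the conditional mode of stationary ergodic processes.

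**Key words:** Kernel estimation, conditional mode, universal consistency, reweighted Nadaraya Watson estimator, ergodic process

## INTRODUCTION

Parzen (1962) and Nadaraya (1965) showed that the maximizer of a kernel density estimator is consistent for every uniformly continuous density with a unique mode. Collomb *et al.* (1987) and Samanta and Thavaneswaran (1990) carried the method over to the conditional mode, using the Nadaraya Watson (NW) estimator. Salha and El Shekh Ahmed (2009) used instead the Reweighted Nadaraya Watson (RNW) estimator of Hall *et al.* (1999) and De Gooijer and Zerom (2003). Ergodic data were treated by Ould-Saïd (1997), functional covariates by Ferraty *et al.* (2005) and local modes by Chen *et al.* (2016). These results require regularity in the covariate as well as in the response. Feng *et al.* (2020) took another route, maximizing an empirical version of $Ef(m(X)|X)$ over a compact set of continuous functions $m$.

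For other conditional characteristics no regularity in the covariate is needed. Stone (1977) proved this for conditional means and quantiles, Györfi and Kohler (2007) for conditional densities in $L^1$ and Dombry *et al.* (2023) for conditional distributions in Wasserstein distance. None of these types of convergence controls the mode.

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be i.i.d. in $\mathbb R^d\times\mathbb R$ and let $\mu$ be the distribution of $X$. Before imposing their smoothness conditions, Salha and El Shekh Ahmed (2009) define the problem by Parzen's assumption: each $f(\cdot|x)$ is uniformly continuous and has a unique maximizer $M(x)$. Write

$$H(x)=f(M(x)|x)=\max_y f(y|x)$$

for the peak height. An estimator $m_n$ is called *consistent* for a law if $m_n(X)-M(X)\to0$ in probability under that law. No uniformity over laws is asked for.

The main result, Theorem 3, says that the laws with a given distribution of $H(X)$ admit a common consistent estimator if and only if

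$$EH(X)<\infty .$$

Thus any assumption on the distribution of the peak height either implies this condition or is insufficient. Knowing that $M$ is constant does not remove the obstruction (Theorem 2), nor does infinite differentiability of $f$ in $(x,y)$ (Theorem 4). Theorem 5 gives the same threshold for forecasting. To our knowledge, no necessary and sufficient condition of this kind was available. Assumptions of another kind, such as symmetry, can still permit estimation when $EH(X)=\infty$.

The threshold has a simple source. A narrow peak of height one, present at every $x$, produces almost the same data as a peak of height $1/\eta$ present on a finely scattered fraction $\eta$ of the $x$. The first can move the mode everywhere, while the second moves it on a small set only. One law can contain infinitely many such imitations when the mean peak height is infinite.

The kernel estimators considered are

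$$f_n(y|x)=\frac{\sum_{i=1}^n\tau_i K_i\,b^{-1}L((y-Y_i)/b)}{\sum_{i=1}^n\tau_iK_i},\qquad K_i=K\Big(\frac{X_i-x}{h}\Big).$$

The NW estimator has $\tau_i=1/n$. The RNW weights maximize $\prod_i\tau_i$ subject to $\tau_i>0$, $\sum_i\tau_i=1$ and $\sum_i\tau_i(X_i-x)K_i=0$. The sample conditional mode $M_n(x)$ is the smallest maximizer of $f_n(\cdot|x)$, or $0$ if $f_n$ is undefined.

Several tools are borrowed. Differentiation of measures is used as by Devroye (1981) and Greblicki *et al.* (1984). Conditional densities are treated as random elements of a function space, as by Györfi (1981), and Lemma 3 adapts an argument of Owen (1990). Misleading an estimator along a sparse sequence of sample sizes is the method of Ryabko (1988) and Adams and Nobel (1998) for ergodic processes; here it is applied to independent data. Combining experts to forecast ergodic processes follows Györfi *et al.* (1999).

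## CONDITIONS

**Condition 1**

For $\mu$-almost every $x$, the conditional density $f(\cdot|x)$ exists, is uniformly continuous and has a unique maximizer $M(x)$.

**Condition 2**

$EH(X)<\infty$.

**Condition 3**

- $K(u)=K_0(|u|)$, where $K_0$ is nonincreasing, positive near $0$ and satisfies $0\le K_0(t)\le C(1+t)^{-d-2}$.
- $L$ is a continuous probability density of bounded variation.

**Condition 4**

The bandwidths $h=h_n$ and $b=b_n$ are nonrandom and tend to $0$, and $nh^db/\log n\to\infty$.

Normal kernels satisfy Condition 3. A uniformly continuous density vanishes at infinity, so Condition 1 gives, for almost every $x$ and every $\varepsilon>0$,

$$\Delta(x,\varepsilon)=H(x)-\sup_{|y-M(x)|\ge\varepsilon}f(y|x)>0. \tag{1}$$

## MAIN RESULTS

Sufficiency is proved first, through three lemmas. The supremum norm in $y$ is denoted by $\|\cdot\|$, and $\kappa=EK_1$.

**Lemma 1**

Under Conditions 1-3, for $\mu$-almost every $x$, as $h\to0$,

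$$\liminf \kappa/h^d>0\qquad\text{and}\qquad \kappa^{-1}E\big[K_1\|f(\cdot|X_1)-f(\cdot|x)\|\big]\to0 .$$

**Proof**

Two facts hold for every probability measure $\mu$ on $\mathbb R^d$ (Devroye, 1981). First, $\liminf_{r\to0}\mu(B(x,r))/r^d>0$ almost everywhere, which gives the first assertion. Second, if $a\in L^1(\mu)$, the $\mu$-average of $a$ over the ball $B(x,r)$ tends to $a(x)$ almost everywhere.

Let $(u_j)$ be dense among the continuous functions vanishing at infinity. The functions $a_j(z)=\|f(\cdot|z)-u_j\|$ are integrable by Condition 2. Fix $x$ at which both facts hold, the second for all $a_j$, and put $D(z)=\|f(\cdot|z)-f(\cdot|x)\|$. Since $D(z)\le a_j(z)+a_j(x)$, the averages of $D$ over $B(x,r)$ have upper limit at most $2\inf_ja_j(x)=0$.

Given $\varepsilon>0$, choose $\delta$ so that these averages are at most $\varepsilon$ for $r\le\delta$. The function $K((z-x)/h)1\{|z-x|\le\delta\}$ is a mixture of indicators of balls centred at $x$ with radii at most $\delta$. Therefore

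$$E[K_1D(X_1)]\le\varepsilon\kappa+C(h/\delta)^{d+2}\big(EH(X)+H(x)\big)=\varepsilon\kappa+o(\kappa).\qquad\blacksquare$$

**Lemma 2**

Under Conditions 1-4, for $\mu$-almost every $x$, the NW estimator satisfies $\|f_n(\cdot|x)-f(\cdot|x)\|\to0$ almost surely.

**Proof**

Fix $x$ as in Lemma 1. Let $V(u)$ be the total variation of $L$ on $(-\infty,u]$ and put

$$Q(y)=\frac1{nb\kappa}\sum_iK_iL\Big(\frac{y-Y_i}b\Big),\qquad W(y)=\frac1{nb\kappa}\sum_iK_iV\Big(\frac{y-Y_i}b\Big).$$

We have $EQ(y)=\kappa^{-1}E[K_1\int L(v)f(y-bv|X_1)\,dv]$. By Lemma 1 and the uniform continuity of $f(\cdot|x)$, $\|EQ-f(\cdot|x)\|\to0$.

Let $0<\varepsilon<1$. The function $EW$ is continuous and increases from $0$ to $V(\infty)/b$. Choose $-\infty=y_0<\dots<y_J=\infty$, with $J\le1+V(\infty)/(\varepsilon b)$, so that $D_j=W(y_j)-W(y_{j-1})$ has mean at most $\varepsilon$. With $Q(\infty)=0$,

$$|Q(y)-Q(y_j)|\le D_j\qquad\text{for } y_{j-1}\le y\le y_j .$$

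For large $n$, each $Q(y_j)$ and each $D_j$ is an average of $n$ i.i.d. variables with values in $[0,C'/(b\kappa)]$ and mean at most $H(x)+1$. These variables have variance $O(1/(b\kappa))$. By Bernstein's inequality, each average deviates from its mean by more than $\varepsilon$ with probability at most $2\exp(-cnb\kappa)$, where $c>0$ does not depend on $n$ or $j$.

Since $J=O(n)$ and $nb\kappa/\log n\to\infty$, the Borel-Cantelli lemma gives $\|Q-EQ\|\le4\varepsilon$ eventually, almost surely. In the same way $(n\kappa)^{-1}\sum_iK_i\to1$ almost surely. The NW estimator is $Q$ divided by this quantity. $\blacksquare$

**Lemma 3**

Suppose that Conditions 3 and 4 hold and that $\mu$ has a density $g$. For $\mu$-almost every $x$, almost surely, the RNW weights exist for large $n$ and $\max_i|n\tau_i-1|\to0$.

**Proof**

Put $Z_i=h^{-1}(X_i-x)K_i$ and $B=\sup_u|u|K(u)$. Let $x$ be a Lebesgue point of $g$ with $g(x)>0$. If $\phi$ has an integrable, radially nonincreasing majorant, then $h^{-d}E\phi((X-x)/h)\to g(x)\int\phi$ (Stein, 1970, Chapter III). Together with Bernstein's inequality and $nh^d/\log n\to\infty$, this gives almost surely

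$$\frac1{nh^d}\sum_iZ_i\to0,\qquad \frac1{nh^d}\sum_iZ_iZ_i^T\to g(x)\int uu^TK^2(u)\,du .$$

The last matrix is positive definite.

Fix $0<r\le1/(2B)$. Since $\log(1+v)\le v-v^2/3$ for $|v|\le1/2$, the function $\sum_i\log(1+\lambda^TZ_i)$ is eventually negative on the sphere $|\lambda|=r$. It vanishes at $0$, so it has a stationary point $\lambda$ with $|\lambda|<r$. Put

$$\tau_i=\frac1{n(1+\lambda^TZ_i)} .$$

Then $\sum_i\tau_iZ_i=0$ and $\sum_i\tau_i=1-\lambda^T\sum_i\tau_iZ_i=1$. Any other admissible weights $\tau_i'$ satisfy $n^{-1}\sum_i\tau_i'/\tau_i=1$, so $\prod_i\tau_i'<\prod_i\tau_i$ by the inequality of the arithmetic and geometric means. Hence the $\tau_i$ are the RNW weights. Finally, $|n\tau_i-1|\le2Br$ and $r$ is arbitrarily small. $\blacksquare$

**Theorem 1**

Under Conditions 1-4, the NW mode estimator satisfies

$$M_n(x)\to M(x)\quad\text{almost surely, for }\mu\text{-almost every }x .$$

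In particular it is consistent. The same holds for the RNW mode estimator if $\mu$ has a density.

**Proof**

All summands in $f_n$ are nonnegative. By Lemma 3, the RNW density estimator therefore equals the NW estimator times a factor tending to $1$ uniformly in $y$. So the conclusion of Lemma 2 holds for both. By Eq. 1, $\|f_n(\cdot|x)-f(\cdot|x)\|<\Delta(x,\varepsilon)/2$ implies $|M_n(x)-M(x)|<\varepsilon$. Consistency follows by Fubini's theorem and bounded convergence. $\blacksquare$

For the converse, take $X$ uniform on $[0,1]$ and identify a law with its conditional density. Write $|A|$ for Lebesgue measure and $\|\cdot\|_1$ for the norm of $L^1([0,1]\times\mathbb R)$. A *test* is a measurable function $\Phi$ of $n$ observations with values in $[0,1]$. It satisfies

$$|E_f\Phi-E_{f'}\Phi|\le n\|f-f'\|_1. \tag{2}$$

A family of laws *imitates* a law $f^*$ if, for every $n$, every test $\Phi$ and every $\varepsilon>0$, some member $f'$ of the family has $|E_{f'}\Phi-E_{f^*}\Phi|<\varepsilon$.

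**Lemma 4**

Let $P,P_1,P_2,\dots$ be uniformly bounded measurable functions on $[0,1]$ with $\int_IP_j\to\int_IP$ for every interval $I$. Suppose that $f$, $f^*$,

$$g_j=f+P_j(x)(f^*-f)\qquad\text{and}\qquad g_\infty=f+P(x)(f^*-f)$$

are laws. Then $E_{g_j}\Phi\to E_{g_\infty}\Phi$ for every test $\Phi$.

**Proof**

Expand $\prod_{i\le n}g_j(y_i|x_i)$. This writes $E_{g_j}\Phi$ as a finite sum of terms $\int\Psi(x_1,\dots,x_l)\prod_{i\le l}P_j(x_i)\,dx$, where $\Psi$ is integrable and does not depend on $j$. Such a term converges to the corresponding term with $P$ when $\Psi$ is the indicator of a box. Linear combinations of these indicators are dense in $L^1$ and the $P_j$ are uniformly bounded, so it converges for every $\Psi$. $\blacksquare$

**Lemma 5**

Let $\Phi_n$ be a test based on $n$ observations, $n\ge1$, and let $f_0$ be a law. Suppose that whenever $f_0,\dots,f_{k-1}$ have been chosen and $0<\delta\le2^{-k}$ is given, one can find

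- a law $f_k^*$ with $\liminf_nE_{f_k^*}\Phi_n\ge a$, and
- a family $\mathcal S_k$ of candidates for $f_k$ that imitates $f_k^*$ and lies within $L^1$ distance $\delta$ of $f_{k-1}$.

Then the $f_k\in\mathcal S_k$ can be chosen to converge in $L^1$ to a law $f_\infty$ with $\limsup_nE_{f_\infty}\Phi_n\ge a$.

**Proof**

Put $n_0=1$. At stage $k$ use $\delta=2^{-k}/n_{k-1}$. Choose $n_k>n_{k-1}$ with $E_{f_k^*}\Phi_{n_k}>a-2^{-k}$, and then $f_k\in\mathcal S_k$ with $E_{f_k}\Phi_{n_k}>a-2^{-k}$. The $f_k$ converge to a law $f_\infty$ with $\|f_\infty-f_k\|_1\le2^{-k}/n_k$. By Eq. 2, $E_{f_\infty}\Phi_{n_k}>a-2^{1-k}$. $\blacksquare$

Let

$$\psi(y)=\exp\Big(1-\frac1{1-c_0^2y^2}\Big)1\{|y|<1/c_0\},$$

where $c_0\approx1.207$ makes $\psi$ a density. It is infinitely differentiable, even, nonincreasing in $|y|$ and zero outside $(-1,1)$. Its unique maximum is $\psi(0)=1$.

Let $\mathcal B$ be the set of finite mixtures of the densities $w^{-1}\psi((y-\theta)/w)$ with $\theta\in\{0,2\}$ and $0<w\le1$. Its members are infinitely differentiable, vanish outside $[-1,3]$ and have at most two peaks, located at $0$ and $2$.

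**Theorem 2**

Let $\nu$ be a probability distribution on $[1,\infty)$ with infinite mean. For $\theta\in\{0,2\}$, let $\mathcal P_\theta(\nu)$ consist of the laws such that

- $X$ is uniform on $[0,1]$,
- for almost every $x$, $f(\cdot|x)$ belongs to $\mathcal B$ and has the unique mode $\theta$, and
- $H(X)$ has distribution $\nu$.

If tests $\Phi_n$ satisfy $E\Phi_n\to1$ for every law in $\mathcal P_2(\nu)$, then $\limsup_nE\Phi_n=1$ for some law in $\mathcal P_0(\nu)$.

**Proof**

For a set $E\subset[0,1]$ of positive measure, the map $V_E(x)=|E\cap[0,x]|/|E|$ carries the uniform distribution on $E$ to that on $[0,1]$. Composing it with a quantile function gives a function on $E$ under which Lebesgue measure has any prescribed image of mass $|E|$.

*Step 1: raising a peak.* Let $p\in\mathcal B$, $\theta\in\{0,2\}$, $z\ge\max(1,\|p\|)$ and $0<\alpha<1$. Define

$$R(p;\theta,z,\alpha)(y)=(1-\alpha)p(y)+c\,\psi\big(c(y-\theta)/\alpha\big),\qquad c=z-(1-\alpha)p(\theta).$$

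Here $\alpha\le\alpha z\le c\le z$, so the added term has mass $\alpha$ and width $\alpha/c\le1$. The new density belongs to $\mathcal B$ and is within $2\alpha$ of $p$ in $L^1$. It equals $z$ at $\theta$ and its other peak is at most $(1-\alpha)z$. Thus it has unique mode $\theta$ and height $z$.

*Step 2: admissible pairs.* Call a law $f$ and a set $S\subset[0,1]$ an *admissible pair* if

- every $f(\cdot|x)$ belongs to $\mathcal B$ and has unique mode $0$, and $H$ is bounded,
- $f(\cdot|x)=\psi$ for $x\notin S$, and
- the image $\rho$ under $H$ of Lebesgue measure on $S$ satisfies $\rho\le\nu$ as measures.

The unused part $\sigma=\nu-\rho$ has mass $1-|S|$. It has an infinite first moment, because $\rho$ has bounded support.

We apply Lemma 5 with $a=1$, starting from $f_0(\cdot|x)=\psi$ and $S_0=\emptyset$. Let the current admissible pair $(f,S)$ and $\delta$ be given, and put $\gamma=\delta/4$.

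*Step 3: a law with mode 2.* Let $H^*=H$ on $S$. Off $S$, let $H^*\ge1$ be a function with image measure $\sigma$. Then $H^*\ge H$ and $H^*(X)$ has distribution $\nu$. Put $E_l=\{l-1<H^*\le l\}$ for $l\ge1$, and discard the indices with $|E_l|=0$.

Since $\sigma$ is finite and has an infinite first moment, we can choose successively disjoint bounded intervals $J_l\subset[2l,\infty)$ with

$$\sigma(J_l)\le\gamma|E_l|,\qquad \int_{J_l}z\,d\sigma(z)\ge2l|E_l|. \tag{3}$$

Let $z_l$ be a function of period $1$, with values in $J_l\cup\{0\}$, whose distribution over a period is $\sigma(\cdot\cap J_l)/|E_l|$ together with an atom at $0$. By Eq. 3 its mean $\bar z_l$ is at least $2l$. Put $\alpha_l=\bar z_l/(2\sup J_l)$ and

$$f^*(\cdot|x)=R\big(f(\cdot|x);2,H^*(x),\alpha_l\big),\qquad x\in E_l .$$

Then $f^*\in\mathcal P_2(\nu)$, so $E_{f^*}\Phi_n\to1$.

*Step 4: imitating it by laws with mode 0.* Take integers $N,j\ge1$ and $0<\beta\le\gamma$. For $x\in E_l$ with $l\le N$, put

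$$Z(x)=z_l\big(jV_{E_l}(x)\big),\qquad P_j(x)=Z(x)/\bar z_l ,$$

and put $Z=P_j=0$ elsewhere. Let $A=\{Z>0\}$ and $g_j=f+P_j(f^*-f)$. The image under $Z$ of Lebesgue measure on $A$ is the restriction of $\sigma$ to $\bigcup_{l\le N}J_l$. Hence $|A|\le\gamma$ by Eq. 3.

Off $A$ we have $g_j=f$. On $A\cap E_l$ we have $P_j\alpha_l\le1/2$, so $g_j(\cdot|x)\in\mathcal B$. There also $Z(x)\ge2l$, and therefore

$$\|g_j(\cdot|x)\|\le H(x)+P_j(x)H^*(x)\le l+\frac{Z(x)}{2l}\,l\le Z(x).$$

We may thus replace $g_j(\cdot|x)$ on $A$ by $R(g_j(\cdot|x);0,Z(x),\beta)$. This restores the mode $0$ and makes the height exactly $Z(x)$. The image $\rho'$ of Lebesgue measure on $S\cup A$ under the new height satisfies $\rho'\le\rho+\sigma=\nu$.

Next choose $u$ with $(\nu-\rho')(u,\infty)\le\gamma$. The mass of $\nu-\rho'$ is $1-|S\cup A|$. So there are a set $B$ disjoint from $S\cup A$ and a function $Z':B\to[1,u]$ whose image measure is the restriction of $\nu-\rho'$ to $[1,u]$. On $B$ replace $\psi$ by $R(\psi;0,Z'(x),\beta)$.

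Call the resulting law $f'$ and put $S'=S\cup A\cup B$. The pair $(f',S')$ is admissible and

$$|S'|\ge1-\gamma,\qquad \|f'-f\|_1\le2|A|+2\beta\le\delta,\qquad \|f'-g_j\|_1\le2\beta .$$

It remains to check that the laws $f'$, indexed by $(N,j,\beta)$, imitate $f^*$. For $l\le N$, as $j\to\infty$,

$$\int_{E_l\cap[0,x]}P_j=|E_l|\int_0^{V_{E_l}(x)}\frac{z_l(jv)}{\bar z_l}\,dv\to|E_l\cap[0,x]| .$$

So Lemma 4 applies with $P$ the indicator of $\bigcup_{l\le N}E_l$, and $\|g_\infty-f^*\|_1\le2\sum_{l>N}|E_l|$. Given a test, choose $N$ large, then $j$ large and then $\beta$ small. By Eq. 2, its expectation under $f'$ is as close as desired to its expectation under $f^*$.

*Step 5: the limit.* Lemma 5 yields admissible pairs $(f_k,S_k)$ and a limit $f_\infty$ with $\limsup_nE_{f_\infty}\Phi_n=1$. Let $\gamma_k\le2^{-k}$ be the value of $\gamma$ at stage $k$.

The densities $f_k(\cdot|x)$ and $f_{k+1}(\cdot|x)$ differ only outside $S_k$ or on the set $A$ of stage $k+1$. These sets have total measure at most $\gamma_k+\gamma_{k+1}$. By the Borel-Cantelli lemma, for almost every $x$, $f_k(\cdot|x)=f_\infty(\cdot|x)$ for all large $k$. In particular $f_\infty(\cdot|x)$ belongs to $\mathcal B$ and has unique mode $0$.

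Under $f_k$, the distribution of $H(X)$ differs from $\nu$ by at most $\gamma_k$ on every Borel set. Under $f_\infty$ it is therefore $\nu$, and $f_\infty\in\mathcal P_0(\nu)$. $\blacksquare$

**Theorem 3**

Let $d\ge1$ and let $\nu$ be any probability distribution on $(0,\infty)$. Let $\mathcal P(\nu)$ be the class of laws on $\mathbb R^d\times\mathbb R$ that satisfy Condition 1 and under which $H(X)$ has distribution $\nu$. An estimator of the conditional mode that is consistent for every law in $\mathcal P(\nu)$ exists if and only if

$$\int z\,d\nu(z)<\infty .$$

In that case the NW mode estimator under Conditions 3 and 4, which does not use $\nu$, is such an estimator.

**Proof**

Sufficiency is Theorem 1. Suppose that the mean is infinite and that $m_n$ is consistent on $\mathcal P(\nu)$. Let $\nu'$ be $\nu$ conditioned on $[1,\infty)$. It also has infinite mean.

Start with a sample from a law in $\mathcal P_\theta(\nu')$. Independently replace each observation, with probability $\nu(0,1)$, by a draw from the following fixed law: $X$ is uniform on $[2,3]$ and $f(y|x)=z(x)\psi(z(x)y)$, where $z(X)$ has distribution $\nu$ conditioned on $(0,1)$. Then append $d-1$ independent uniform coordinates to each covariate.

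The result is a sample from a law in $\mathcal P(\nu)$. This law has mode $\theta$ on $[0,1]^d$, where its design density is a positive constant. Compute $m_n$ from the new sample. Let $\Phi_n$ be the conditional expectation, given the original sample, of $|\{x\in[0,1]^d:m_n(x)>1\}|$. Consistency gives $E\Phi_n\to1$ on $\mathcal P_2(\nu')$ and $E\Phi_n\to0$ on $\mathcal P_0(\nu')$. This contradicts Theorem 2. $\blacksquare$

The laws in Theorem 2 need not be continuous in $x$. The next theorem shows that smoothness in $(x,y)$, without bounds on the derivatives, leaves the threshold unchanged when the response is unbounded.

**Theorem 4**

Let $G:[0,\infty)\to(0,1]$ be nonincreasing. Consider the laws satisfying Condition 1 for which $X$ is uniform on $[0,1]$, $f(y|x)$ is infinitely differentiable on $[0,1]\times\mathbb R$ and $\Pr(H(X)>u)\le G(u)$ for all $u\ge1$. An estimator consistent for all these laws exists if and only if $\int_0^\infty G(u)\,du<\infty$.

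**Proof**

A finite integral implies Condition 2, and Theorem 1 applies. Suppose that the integral is infinite and that $m_n$ is consistent on the class. Put $\Phi_n=|\{x:m_n(x)>1\}|$ and

$$q(y)=\tfrac12\psi(y)+\sum_{i\ge1}2^{-i-1}\psi(y-4i-2),\qquad v_i(y)=\psi\Big(\frac{y-4i}{w_i}\Big)-w_i\psi(y-4i-2),$$

where $0<w_i\le1$ will be chosen. Note that $\int v_i=0$. Consider finite or infinite sums

$$f(y|x)=q(y)+\sum_it_i(x)v_i(y), \tag{4}$$

where the $t_i\ge0$ are infinitely differentiable, have disjoint supports and satisfy $w_it_i\le2^{-i-1}$ and $|\{t_i=1/2\}|=0$.

Each such $f$ is a law. It is infinitely differentiable because the sums are locally finite in $y$. Its height is $H(x)=\max(1/2,\sum_it_i(x))$. Condition 1 holds: the mode is $4i$ where $t_i>1/2$, and it is $0$ almost everywhere else.

Starting from $f_0=q$, we add one term at each stage and require

$$|\operatorname{supp}t_k|\le2^{-k-3},\qquad |\{t_k>u\}|\le2^{-k}G(u)\quad(u\ge0). \tag{5}$$

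At stage $k$, define $r(s)=\sup\{u\ge0:2^{-k}G(u)>s\}$ for $0<s<2^{-k-3}$, with $\sup\emptyset=0$. This function is nonincreasing and $|\{r>u\}|\le2^{-k}G(u)$. Its integral is $\int_0^\infty\min(2^{-k}G(u),2^{-k-3})\,du=\infty$. Hence there is an infinitely differentiable $\pi$, with compact support in $(0,2^{-k-3})$, such that $0\le\pi\le r$ and $\int\pi=1$. Extend it with period $1$.

The earlier supports are closed and have total measure less than $1/8$. Choose an infinitely differentiable $\chi:[0,1]\to[0,1]$ whose support avoids them and which equals $1$ on a set of measure at least $3/4$. Choose $\lambda\in(1/2,1)$ so that none of the functions $\lambda\chi(x)$ and $\lambda\chi(x)\pi(jx)$, $j\ge1$, equals $1/2$ on a set of positive measure. Only countably many $\lambda$ are excluded. Choose $w_k$ with $w_k\max\pi\le2^{-k-1}$ and $2w_k\le\delta$.

Put $f_k^*=f_{k-1}+\lambda\chi v_k$. This law is in the class, by Eq. 5 for the earlier terms and because $\lambda\chi<1$. Its mode is $4k$ on a set of measure at least $3/4$, so $\liminf_nE_{f_k^*}\Phi_n\ge3/4$.

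The choices $t_k(x)=\lambda\chi(x)\pi(jx)$, $j\ge1$, satisfy Eq. 5. They give laws within $2w_k\le\delta$ of $f_{k-1}$, and these imitate $f_k^*$ by Lemma 4. Lemma 5 now gives a law of the form in Eq. 4 with $\limsup_nE\Phi_n\ge3/4$. By Eq. 5 it belongs to the class and has mode $0$ on a set of measure at least $7/8$. Consistency gives $\limsup_nE\Phi_n\le1/8$, a contradiction. $\blacksquare$

Finally, let $(X_t,Y_t)_{t\in\mathbb Z}$ be stationary and ergodic, with $Y_t$ real and $X_t$ in a given separable metric space. Let $\mathcal F_t$ be generated by $X_t$ and all $(X_s,Y_s)$ with $s<t$. Suppose that the conditional law of $Y_t$ given $\mathcal F_t$ almost surely has a uniformly continuous density $f_t$ with a unique mode $M_t$, and put $H_t=f_t(M_t)$. A *forecast* $m_t$ is a function of $X_1,Y_1,\dots,X_{t-1},Y_{t-1},X_t$.

**Theorem 5**

There is one forecasting rule such that, for every such process with $EH_0<\infty$ and every $\varepsilon>0$,

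$$\frac1n\sum_{t=1}^n1\{|m_t-M_t|>\varepsilon\}\to0\quad\text{almost surely}. \tag{6}$$

If $\nu$ is a distribution on $[1,\infty)$ with infinite mean, no rule satisfies Eq. 6 for all such processes with $X_t\in[0,1]$ and $H_0$ distributed as $\nu$.

**Proof**

The second statement follows from Theorem 2 with $\Phi_n=n^{-1}\sum_{t\le n}1\{m_t>1\}$, since i.i.d. pairs have $M_t=M(X_t)$ and $H_t=H(X_t)$.

For the first statement, take a countable algebra that generates $\mathcal F_0$ and consists of events depending on finitely many coordinates. List the rational-valued simple functions over this algebra as $e_1,e_2,\dots$. The list does not depend on the law of the process. Let $e_{j,t}$ be $e_j$ shifted to time $t$, and set it to $0$ for the finitely many $t\ge1$ at which it would need data from before time $1$.

The variable $M_0$ is a limit in probability of members of the list. Since $EH_0<\infty$, dominated convergence gives

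$$\inf_iE[H_0-f_0(e_i)]=0. \tag{7}$$

Divide time into blocks $T\le t<2T$, where $T=2^r$ and $r\ge1$, and put $m_1=0$. In block $r$ put $b=T^{-1/4}$ and, for $j\le r$,

$$I_{j,t}=1\{|Y_t-e_{j,t}|\le b\},\qquad p_{j,t}\propto\exp\Big(T^{-1/2}\sum_{T\le s<t}I_{j,s}\Big),\qquad\sum_{j\le r}p_{j,t}=1 .$$

Let $m_t$ be the smallest median of $e_{1,t},\dots,e_{r,t}$ under the weights $p_{j,t}$. All sums over $t$ below run over block $r$.

Exponential weighting with rate $\eta$, for $r$ experts and $T$ rounds of gains in $[0,1]$, has regret at most $\eta^{-1}\log r+\eta T/8$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). So for fixed $i$ and $r\ge i$,

$$\sum_t\sum_jp_{j,t}I_{j,t}\ge\sum_tI_{i,t}-T^{1/2}(1+\log r). \tag{8}$$

Let $\omega_t$ be the modulus of continuity of $f_t$. Then $\omega_t\le H_t$ and

$$|E(I_{j,t}|\mathcal F_t)-2bf_t(e_{j,t})|\le2b\,\omega_t(b).$$

By the Azuma-Hoeffding inequality, each of the two sums over $t$ in Eq. 8 differs from the sum of its conditional expectations by more than $T^{5/8}$ with probability at most $2\exp(-T^{1/4}/2)$. These probabilities are summable in $r$. Put

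$$D_t=\sum_jp_{j,t}\big(H_t-f_t(e_{j,t})\big)\ge0 .$$

Dividing Eq. 8 by $2bT=2T^{3/4}$ gives, almost surely as $r\to\infty$,

$$\frac1T\sum_tD_t\le\frac1T\sum_t\big(H_t-f_t(e_{i,t})\big)+\frac2T\sum_t\omega_t(b)+o(1).$$

By the ergodic theorem, the first term on the right tends to $E[H_0-f_0(e_i)]$. For each fixed $b_0>0$, the second has upper limit at most $2E\omega_0(b_0)$, which tends to $0$ with $b_0$ by dominated convergence. With Eq. 7 this shows that $T^{-1}\sum_tD_t\to0$ almost surely.

Let $\Delta_t>0$ be the gap in Eq. 1 for $f_t$. If $|m_t-M_t|>\varepsilon$, at least half of the weight lies on values farther than $\varepsilon$ from $M_t$, so $D_t\ge\Delta_t/2$. Hence, for every $\gamma>0$,

$$1\{|m_t-M_t|>\varepsilon\}\le1\{\Delta_t\le\gamma\}+2D_t/\gamma .$$

The block averages of the left side therefore have upper limit at most $\Pr(\Delta_0\le\gamma)$. Letting $\gamma\to0$ shows that they tend to $0$. Since the blocks are dyadic, Eq. 6 follows. $\blacksquare$

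### Applications

**Example 1**

Let $Y=m(X)+s(X)\xi$, where $s>0$ and $\xi$ is independent of $X$ and has a uniformly continuous density with a unique mode. Then $H(x)$ is a constant multiple of $1/s(x)$. Theorem 1 applies whenever $E[1/s(X)]<\infty$, with no continuity of $m$ or $s$ and no moments of $Y$.

The condition cannot be dropped for the kernel estimators, even when $X$ is uniform on $[0,1]$ and $\xi$ has density $\psi$. Fix either estimator under Conditions 3 and 4 and put $\Phi_n=|\{x:M_n(x)>1\}|$. Apply Lemma 5 from $f_0(\cdot|x)=\psi$. At each stage let

$$\eta=\delta/4,\qquad p_\eta(y)=\frac2\eta\,\psi\Big(\frac{2(y-2)}\eta\Big).$$

To obtain $f_k^*$, replace $\psi$ by $(1-\eta)\psi+\eta p_\eta$ at every $x$ not changed so far. To obtain the candidates for $f_k$, replace $\psi$ by $p_\eta$ at those unchanged $x$ for which the fractional part of $jx$ is less than $\eta$. These candidates lie within $2\eta$ of $f_{k-1}$ and imitate $f_k^*$ by Lemma 4.

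Over all stages the changed set has measure at most $1/4$. Each $f_k^*$ is bounded and has mode $2$ at every $x$, so $E_{f_k^*}\Phi_n\to1$ by Theorem 1. The limit law is a location-scale model with noise density $\psi$, and it satisfies

$$\limsup_n\Pr\big(|M_n(X)-M(X)|>1\big)\ge3/4 .$$

In this model $Y$ is bounded and the conditional mode equals the conditional mean, which Stone's (1977) estimators recover consistently.

**Example 2**

Let a stationary ergodic process $(X_t,Y_t)$ satisfy $Y_t=a_t+s_t\xi_t$, where $a_t$ and $s_t>0$ are $\mathcal F_t$-measurable. Let $\xi_t$ be independent of $\mathcal F_t$, with a fixed uniformly continuous density that has a unique mode $\xi^*$. If $E[1/s_0]<\infty$, the rule of Theorem 5 tracks $M_t=a_t+s_t\xi^*$ in the sense of Eq. 6.

This includes stationary ergodic GARCH processes with such innovations and a positive intercept, since their volatility is bounded below. The rule uses neither the order of the model nor the innovation density, and it needs no mixing rate and no moment of $Y_t$.

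## REFERENCES

Adams, T.M. and A.B. Nobel, 1998. On density estimation from ergodic processes. *Ann. Probab.*, 26: 794-804.

Cesa-Bianchi, N. and G. Lugosi, 2006. *Prediction, Learning, and Games*. Cambridge University Press, Cambridge.

Chen, Y.C., C.R. Genovese, R.J. Tibshirani and L. Wasserman, 2016. Nonparametric modal regression. *Ann. Stat.*, 44: 489-514.

Collomb, G., W. Härdle and S. Hassani, 1987. A note on prediction via estimation of the conditional mode function. *J. Stat. Plann. Inference*, 15: 227-236.

De Gooijer, J. and D. Zerom, 2003. On conditional density estimation. *Stat. Neerland.*, 57: 159-176.

Devroye, L., 1981. On the almost everywhere convergence of nonparametric regression function estimates. *Ann. Stat.*, 9: 1310-1319.

Dombry, C., T. Modeste and R. Pic, 2023. Stone's theorem for distributional regression in Wasserstein distance. arXiv:2302.00975.

Feng, Y., J. Fan and J.A.K. Suykens, 2020. A statistical learning approach to modal regression. *J. Mach. Learn. Res.*, 21(2): 1-35.

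Ferraty, F., A. Laksaci and P. Vieu, 2005. Functional time series prediction via conditional mode estimation. *C. R. Math.*, 340: 389-392.

Greblicki, W., A. Krzyżak and M. Pawlak, 1984. Distribution-free pointwise consistency of kernel regression estimate. *Ann. Stat.*, 12: 1570-1575.

Györfi, L., 1981. Strong consistent density estimate from ergodic sample. *J. Multivariate Anal.*, 11: 81-84.

Györfi, L. and M. Kohler, 2007. Nonparametric estimation of conditional distributions. *IEEE Trans. Inform. Theory*, 53: 1872-1879.

Györfi, L., G. Lugosi and G. Morvai, 1999. A simple randomized algorithm for sequential prediction of ergodic time series. *IEEE Trans. Inform. Theory*, 45: 2642-2650.

Hall, P., R.C.L. Wolff and Q. Yao, 1999. Methods for estimating a conditional distribution function. *J. Am. Stat. Assoc.*, 94: 154-163.

Nadaraya, E.A., 1965. On non-parametric estimates of density functions and regression curves. *Theory Probab. Appl.*, 10: 186-190.

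Ould-Saïd, E., 1997. A note on ergodic processes prediction via estimation of the conditional mode function. *Scand. J. Stat.*, 24: 231-239.

Owen, A., 1990. Empirical likelihood ratio confidence regions. *Ann. Stat.*, 18: 90-120.

Parzen, E., 1962. On estimation of a probability density function and mode. *Ann. Math. Stat.*, 33: 1065-1076.

Ryabko, B.Ya., 1988. Prediction of random sequences and universal coding. *Probl. Inform. Transm.*, 24: 87-96.

Salha, R. and H. El Shekh Ahmed, 2009. On the kernel estimation of the conditional mode. *Asian J. Math. Stat.*, 2: 1-8.

Samanta, M. and A. Thavaneswaran, 1990. Non-parametric estimation of the conditional mode. *Commun. Stat. Theory Methods*, 19: 4515-4524.

Stein, E.M., 1970. *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, Princeton.

Stone, C.J., 1977. Consistent nonparametric regression. *Ann. Stat.*, 5: 595-620.
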